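# Everlasting Distillation: Private Prediction Can Run in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private everlasting predictor uses one labeled sample to answer an endless stream of classification queries, while protecting both the sample and the queries. Naor et al. (2023) constructed one for every class of finite VC-dimension $d$. Their construction takes time exponential in $d$, and they asked whether polynomial time is possible. We give a positive answer, using the observation of Kaplun et al. (2022) that a model which reproduces label noise can still be a good teacher. With an ERM oracle, we match the $\tilde O(d^2/(\alpha\epsilon^2))$ sample complexity of Naor et al. in polynomial time. With no oracle, we obtain polynomial-time predictors for every efficiently agnostically learnable class, and for halfspaces in any dimension. Finally, every efficient PAC learner yields a polynomial-time predictor when the privacy parameter $\delta$ is any fixed inverse polynomial in the sample size.

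**Keywords:** Knowledge Distillation, Differential Privacy, Everlasting Prediction

## 1 Introduction

Releasing a classifier under differential privacy can be impossible even for simple classes, such as thresholds on an infinite ordered domain (Alon et al., 2019). Naor et al. (2023) showed that this obstacle disappears if the classifier stays hidden and only its predictions are released. Their *private everlasting predictor* works in generations. An ensemble of teachers answers queries until its privacy budget is spent. The answered queries then become the training set of a larger ensemble, and the old one is discarded.

The difficulty is that the answers contain mistakes. For example, suppose the first ensemble mislabels $0.1\%$ of the queries, and training on imperfect labels doubles the error. After nine generations the predictor is useless. Naor et al. avoid this by relabeling each training set with a single concept from the class. To choose that concept privately, they enumerate all labelings that the class induces on the data, which takes time exponential in the VC-dimension. They leave open "whether the construction can be made polynomial time".

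We show that the relabeling step can be removed. Our starting point is the work of Kaplun et al. (2022) on knowledge distillation. They show that a teacher need not remove noise. It can be a *sampler*, which reproduces the label distribution, or more generally it can preserve the majority label and most of its margin. They also show that each example can be labeled by one randomly chosen teacher.

These properties survive iteration. When a teacher copies the noise of its predecessor, the errors of successive generations add up instead of multiplying, and we can make their sum converge. Random teachers keep each answer cheap, however large the ensemble becomes.

### 1.1 Our Contributions

**Privacy from Random Teachers. (Section 2)** We define an iterated distillation scheme that is private however its teachers are trained. Its running time on the $t$-th query depends only polylogarithmically on $t$.

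**Samplers Suffice. (Section 3)** Any polynomial-time agnostic learner, proper or not, gives a polynomial-time private everlasting predictor.

**ERM Oracles and Halfspaces. (Section 4)** With an ERM oracle we match, in polynomial time, the sample complexity of the exponential-time constructions of Naor et al. (2023) and Stemmer (2024). For classes of small dual Helly number, finding a consistent hypothesis is enough. This gives the first polynomial-time predictor for halfspaces.

**Arbitrary Learners. (Section 5)** For every constant $a\ge1$, any polynomial-time PAC learner gives a polynomial-time predictor with polynomial sample size $n$ and $\delta=n^{-a}$. This privacy guarantee is weaker than that of Sections 3 and 4, where $n$ is polylogarithmic in $1/\delta$. We do not know whether the stronger guarantee follows from an arbitrary PAC learner.

### 1.2 Related Work

**Everlasting Prediction.** The generational structure, with summable errors, is due to Naor et al. (2023). Their algorithm is efficient when labelings can be enumerated, as for some classes of constant VC-dimension. Stemmer (2024) introduced robustness to adversarial queries and a stronger privacy definition. He also gave efficient predictors for axis-aligned rectangles and decision stumps, with better sample complexity than ours for those two classes. Yan (2026) answers $T$ adaptive halfspace queries in dimension $\ell$ from $\tilde O(\ell^{5.5}\log T)$ examples, without protecting the queries.

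**Private Voting.** Aggregating models trained on disjoint blocks goes back to Nissim et al. (2007) and Papernot et al. (2017). Randomized votes appear in private prediction in Dwork and Feldman (2018) and Dagan and Feldman (2020). To save a factor of $1/\alpha$ we charge privacy only for uncertain queries, following Bassily et al. (2018), Naor et al. (2023) and Cohen and Lyu (2023).

**Boosting and Proper Learning.** Our sampler is the standard boosting algorithm for multiaccuracy (Trevisan et al., 2009; Hébert-Johnson et al., 2018), with the relabeling of Kalai and Kanade (2009) and Feldman (2010). The link between Helly numbers and nearly unanimous votes is from Kane et al. (2019) and Bousquet et al. (2020). Our contribution is to use these tools to maintain invariants across infinitely many private generations.

## 2 Everlasting Prediction as a Distillation Problem

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ of VC-dimension $d\ge1$, and let $\alpha,\beta,\epsilon,\delta\in(0,1/2]$. The notation $\tilde O$ hides factors polylogarithmic in all parameters, including $1/\beta$ and $1/\delta$. We write $C$ for a sufficiently large absolute constant.

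A *predictor* receives $n$ labeled examples and then queries $x_1,x_2,\dots$. Before query $t$ it selects a classifier $h_t$, and it answers $h_t(x_t)$. As in Stemmer (2024), $h_t$ may be randomized, and we average its error over its coins.

**Definition 1.** A predictor is **$(\alpha,\beta)$-accurate** if the following holds for all $c\in\mathcal H$ and all distributions $\mathcal D$ on $\mathcal X$. When all points are i.i.d. from $\mathcal D$ and the sample is labeled by $c$, with probability at least $1-\beta$ every $h_t$ satisfies $\Pr_{x\sim\mathcal D}[h_t(x)\ne c(x)]\le\alpha$.

It is **$\gamma$-robust** if this remains true when each query is independently *honest* (drawn from $\mathcal D$) with probability $\gamma$, and is otherwise chosen by an adversary who sees all earlier inputs and outputs.

For privacy, an adversary chooses the sample and, adaptively, the queries. At most once it poses a *challenge*, by supplying two alternatives for one sample entry (time $t^*=0$) or for one query (time $t^*\ge1$). In world $b\in\{0,1\}$ the predictor receives alternative $b$. The adversary sees every answer except the answer to the challenge. Let $V^b$ be its view after any finite number of queries.

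**Definition 2.** A predictor is **$(\epsilon,\delta)$-private** if $\Pr[V^b\in E]\le e^\epsilon\Pr[V^{1-b}\in E]+\delta$ for all adversaries, events $E$ and bits $b$. It is **summably** $(\epsilon,\delta)$-private if there are numbers $\delta(t)$ with $\sum_t\delta(t)\le\delta$ such that, for all adversaries and all $E,b,t$,
$$\Pr[V^b\in E,\ t^*=t]\le e^\epsilon\Pr[V^{1-b}\in E,\ t^*=t]+\delta(t).$$

The first notion is that of Naor et al. The second is Stemmer's "truly everlasting" privacy, and it implies the first.

Let $s$ be a size parameter that bounds $d$ and the description lengths of the points seen so far. For results based on a learner, $s$ also bounds that learner's size parameters. A predictor is **efficient** if it preprocesses the sample in polynomial time and spends time
$$\mathrm{poly}\big(s,1/\alpha,1/\epsilon,1/\gamma,\log(t/\beta\delta)\big)$$
on query $t$. We use a random-access machine with exact sampling, and memory may grow with $t$. Subroutines are clocked and return a default output if they fail.

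### 2.1 Random Teachers

A *teacher* is a function $f:\mathcal X\to[-1,1]$. Given an ensemble of teachers, a *vote* on $x$ with flip rate $p\in(0,1/2]$ picks a uniformly random teacher $f$ and outputs a sign with mean $(1-2p)f(x)$. This is the random pseudo-labeling of Kaplun et al., followed by a random flip.

Generation $i=0,1,\dots$ has $k_i$ teachers, each trained on its own block of $m_i$ records. Let $F_i$ be their average, and let $T_i=k_{i+1}m_{i+1}$. The **Iterated-Distillation (ID)** algorithm is as follows:

1. Split the $n=T_{-1}=k_0m_0$ labeled examples into blocks, and train generation $0$.
2. Generation $i$ handles the next $T_i$ queries. On query $x$, it draws $r_i$ independent votes with flip rate $p_i$ and computes from them a pseudo-label $y\in\{-1,0,1\}$.
3. It answers $y$ (or $+1$ if $y=0$), and appends the record $(x,y)$ to the current block.
4. Whenever a block reaches $m_{i+1}$ records, a teacher of generation $i+1$ is trained on it.

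Until Section 5 we take $k_i=2^ik$ and $L_i=(i+1)L$, where $k$ and $L\ge1$ satisfy
$$k_i\ge \frac{64\,r_i\,m_{i+1}L_i}{p_i\,\epsilon^2}\quad\text{for all }i,\tag{1}$$
$$\sum_{i\ge0}(T_{i-1}+T_i)\,e^{-L_i}\le\frac{\alpha\beta\delta}{10}.\tag{2}$$

In our applications $r_i$, $m_i$ and $1/p_i$ are bounded by fixed polynomials in $i+1$, $L$ and the problem parameters. Since $2^i$ dominates any polynomial in $i$, the least $k$ satisfying (1) is polynomial in $L$ and the parameters. The sum in (2) is then at most $e^{-L}$ times such a polynomial, so a logarithmic $L$ suffices.

Query $t$ belongs to a generation $i\le\log_2t$, and it costs $r_i$ teacher evaluations and at most one training run. Hence ID is efficient whenever training and evaluation take polynomial time.

**Theorem 3.** Under (1) and (2), ID is summably $(\epsilon,\delta)$-private, for any training procedure and any pseudo-labeling rule.

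The reason is that a record affects a single teacher, and later generations see that teacher only through the votes of its ensemble. All proofs are in the appendix. It remains to find teachers that keep ID accurate.

## 3 Distillation from Samplers

Kaplun et al. require a sampler to match the label distribution in total variation. We only need the match to hold against tests from $\mathcal H$.

**Definition 4.** An algorithm is an **$\mathcal H$-sampler** with sample complexity $m(a,b)$ if the following holds for every distribution $P$ on $\mathcal X\times\{\pm1\}$. Given $m(a,b)$ examples, with probability at least $1-b$ it outputs a teacher $f$ with
$$\big|\mathbb E_P[(f(x)-y)h(x)]\big|\le a\quad\text{for all }h\in\mathcal H.$$

An *efficient agnostic learner* outputs, for any $P$ and with probability $1-b$, a classifier whose error exceeds the best error in $\mathcal H$ by at most $a$. Training and evaluation take time $\mathrm{poly}(s,1/a,\log(1/b))$. The classifier need not belong to $\mathcal H$.

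**Lemma 5.** An efficient agnostic learner for $\mathcal H$ gives an $\mathcal H$-sampler with the same form of polynomial bounds.

We run ID with these samplers as teachers, using a single vote as the pseudo-label.

**Theorem 6.** If $\mathcal H$ has an efficient agnostic learner, then it has an efficient, $(\alpha,\beta)$-accurate, summably $(\epsilon,\delta)$-private predictor with $n=\mathrm{poly}(s,1/\alpha,1/\epsilon,\log(1/\beta\delta))$.

The error of a randomized classifier is a linear function of its correlation with the target. A sampler does not know the target, but it preserves the correlation with every member of $\mathcal H$. Each generation therefore inherits the error of its predecessor with multiplier one, plus an additive term that we control.

The argument also applies to noisy labels. There the samplers may be poor classifiers, but students distilled from them are nearly optimal.

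**Corollary 7.** Suppose the agnostic learner is proper. Then there is a predictor with the efficiency, privacy and sample bounds of Theorem 6 and the following accuracy. For any distribution $P$ of labeled examples, with queries drawn from its marginal, with probability $1-\beta$ every $h_t$ has error at most $\inf_{h\in\mathcal H}\Pr_P[h(x)\ne y]+4\alpha$.

## 4 Distillation with a Margin

We now use the more general property of teachers: preserving the majority label while losing little margin. This gives better sample complexity, tolerates adversarial queries, and can avoid agnostic learning.

Fix thresholds $\theta_i$ and tolerances $\tau_i$ with $0<\tau_i<\theta_i$ and $\theta_i+2\tau_i\le1$. Take $p_i=1/4$ and $r_i=\lceil16L_i/\tau_i^2\rceil$. The *score* $z$ of a query is twice the average of its votes, so $\mathbb Ez=F_i(x)$. The pseudo-label is $\mathrm{sign}(z)$ if $|z|\ge\theta_i$, and $0$ otherwise. Records with pseudo-label $0$ are ignored in training. The other records, including all initial examples, are *kept*.

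### 4.1 ERM Oracles

An *ERM oracle* takes a weighted labeled sample and returns an efficiently evaluable $h\in\mathcal H$ of least weighted error.

**Theorem 8.** Given an ERM oracle, $\mathcal H$ has an efficient, $(\alpha,\beta)$-accurate, summably $(\epsilon,\delta)$-private predictor with
$$n=\tilde O\!\left(\frac{d^2}{\alpha\epsilon^2}\right).$$
It also has a $\gamma$-robust one with $n=\tilde O\big(d^2/(\alpha^2\gamma\epsilon^2)\big)$.

These are the bounds that Naor et al. (2023) and Stemmer (2024), respectively, obtain in exponential time. The old ensemble witnesses that some mixture of hypotheses has a large margin on all kept records. A new teacher can therefore find a mixture with almost the same margin, without consulting the old teachers. We make the margin losses summable.

### 4.2 Consistent Learners

The *dual Helly number* of $\mathcal H$ is at most $\kappa$ if every finite sample that $\mathcal H$ cannot realize has an unrealizable subsample of size at most $\kappa$.

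**Theorem 9.** Suppose $\mathcal H$ has dual Helly number at most $\kappa$, where $2\le\kappa\le\mathrm{poly}(s)$. Suppose also that an efficiently evaluable $h\in\mathcal H$ consistent with a given realizable sample can be found in polynomial time. Then $\mathcal H$ has an efficient, $(\alpha,\beta)$-accurate, $\gamma$-robust, summably $(\epsilon,\delta)$-private predictor with
$$n=\tilde O\!\left(\frac{d^2\kappa^4}{\alpha^2\gamma\epsilon^2}\right).$$

Here we keep only records on which less than a $1/\kappa$ fraction of the teachers dissent. Some of these labels may be wrong, but together they are always realizable.

**Case Study: Halfspaces.** Halfspaces over $\mathbb Q^\ell$ have $d=\ell+1$. By the theorem of Kirchberger (1903), two finite sets are strictly linearly separable whenever every $\ell+2$ of their points are, so we may take $\kappa=\ell+2$. Linear programming finds a consistent halfspace. Theorem 9 thus gives a polynomial-time predictor with
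$$n=\tilde O\big(\ell^6/(\alpha^2\gamma\epsilon^2)\big).$$
This sample size depends neither on the number of queries nor on the bit length of the points. For comparison, no finite sample suffices to release a private classifier for this class (Alon et al., 2019).

## 5 Distillation from Arbitrary Learners

Finally, suppose we only have an efficient, possibly improper, PAC learner, with no guarantee on mislabeled samples.

**Theorem 10.** For every constant $\eta>0$, an efficient PAC learner for $\mathcal H$ gives an efficient, $(\alpha,\beta)$-accurate, $(\epsilon,\delta)$-private predictor with
$$n\le Q\,\delta^{-\eta},\qquad Q=\mathrm{poly}(s,1/\alpha,1/\epsilon,\log(1/\beta)).$$
The degree of $Q$ depends on $\eta$.

Here the error may grow in every generation, so we use only a constant number of generations. Each one roughly squares the number of teachers. Once there are about $1/\delta$ blocks, a few randomly chosen blocks can serve forever. This last step satisfies the definition of Naor et al., but our proof does not give summable privacy.

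Taking $\eta=1/(2a)$, $n=Q^2$ and $\delta=Q^{-2a}$ gives $\delta=n^{-a}$. Conversely, the first classifier of an accurate predictor is a PAC hypothesis. So, for inverse-polynomial $\delta$, efficient private everlasting prediction is equivalent to efficient PAC learning. Under cryptographic assumptions, this equivalence fails for private learners that release a classifier (Bun and Zhandry, 2016).

## Appendix A. Proofs for Section 2

Call two distributions *$(\epsilon,\delta)$-close* if, on every event, each probability is at most $e^\epsilon$ times the other plus $\delta$.

**Lemma 11.** Consider two ensembles of $k$ teachers that differ in one member. An analyst requests $M$ votes with flip rate $p$, at adaptively chosen points. If $L\ge1$, $k^2\ge32ML/(p\epsilon^2)$ and $k\ge4L/(p\epsilon)$, then the two distributions of the vote sequence are $(\epsilon,e^{-L})$-close.

**Proof.** Fix the history. Let $P,P'$ be the laws of the next vote under the two ensembles, and let $u=P/P'-1$. Both laws give each sign probability at least $p$, and these probabilities differ by at most $1/k$. Hence
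$$\mathbb E_{P'}u=0,\qquad |u|\le\frac1{pk},\qquad \mathbb E_{P'}u^2\le\frac2{pk^2}.$$
Let $\lambda=2L/\epsilon$, so that $\lambda+1\le2\lambda$ and $(\lambda+1)|u|\le1$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$\mathbb E_P(P/P')^\lambda=\mathbb E_{P'}(1+u)^{\lambda+1}\le\mathbb E_{P'}e^{(\lambda+1)u}\le\exp\!\big(4\lambda^2\,\mathbb E_{P'}u^2\big).\tag{3}$$
Let $R$ be the likelihood ratio of the whole sequence. Iterating (3) gives $\mathbb ER^\lambda\le\exp(8\lambda^2M/(pk^2))\le e^L$. By Markov's inequality, $\Pr[R>e^\epsilon]\le e^{L-\lambda\epsilon}=e^{-L}$. This gives one direction, and the other is symmetric. ∎

**Proof of Theorem 3.** Fix the adversary's coins. Give each query and each training run its own coins, shared between the two worlds.

Suppose the challenge record falls in a training block of generation $i$. The answers of generation $i-1$ do not depend on the records it collects, so the two views agree until generation $i$ starts. At that moment the two ensembles differ in at most one teacher. Condition on all coins used so far.

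Generation $i$ draws $M=2r_ik_im_{i+1}$ votes. By (1) and Lemma 11, their distributions are $(\epsilon,e^{-L_i})$-close. These votes determine the adversary's queries and all records for generation $i+1$. The rest of the view is therefore the same randomized function of the votes in both worlds.

So we may take $\delta(t)=e^{-L_i}$ for each time $t$ whose record trains generation $i$. There are at most $T_{i-1}$ such times, and (2) gives $\sum_t\delta(t)\le\delta$. ∎

## Appendix B. Proofs for Section 3

**Proof of Lemma 5.** Start with $f=0$ and repeat the following, using fresh examples each time.

1. Relabel each example $(x,y)$ by a random sign $y'$ with mean $(y-f(x))/2$.
2. Run the learner with excess error $a/16$ on examples $(x,y')$ and on examples $(x,-y')$. Call the outputs $g_+$ and $g_-$.
3. For each $g\in\{g_+,-g_-\}$, estimate $\rho(g)=\mathbb E_P[(y-f(x))g(x)]$ to within $a/8$.
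4. If some estimate is at least $5a/8$, replace $f$ by $f+\frac a2g$ for that $g$, clipped to $[-1,1]$. Otherwise output $f$.

We allow $\lfloor4/a^2\rfloor+1$ iterations and divide the failure probability $b$ equally among all learner calls and estimates. Assume that none of them fails.

Since $\rho(g)=2-4\Pr[g(x)\ne y']$, the better candidate has $\rho(g)\ge\sup_{h\in\mathcal H}|\rho(h)|-a/4$. If the procedure stops, both candidates have $\rho<3a/4$. Hence $\sup_h|\rho(h)|\le a$, as required.

If it updates, then $\rho(g)\ge a/2$. Before clipping, $\mathbb E(y-f)^2$ decreases by $a\rho(g)-a^2/4\ge a^2/4$, and clipping cannot increase it. This quantity starts at $1$, so there are at most $4/a^2$ updates. The final $f$ is evaluated by replaying them. ∎

**Proof of Theorem 6.** Let $r_i=1$ and $p_i=a_i=\alpha/(4(i+1)^2)$. Train generation $i$ with the sampler of Lemma 5 and $m_i=m(a_i,e^{-L_i})$. Privacy, efficiency and the bound on $n$ follow from Section 2.

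Let $P_0$ be the law of the labeled examples. Let $P_{i+1}$ be the law of $(x,y)$, where $x\sim\mathcal D$ and $y$ is a vote of generation $i$. Given the earlier generations, the training records of generation $i$ are i.i.d. from $P_i$. By (2), with probability at least $1-\beta$, every teacher of every generation $i$ satisfies Definition 4 for $P_i$ with $a=a_i$. Their average $F_i$ then does too.

For $h\in\mathcal H$ we have $\mathbb E_{P_{i+1}}[yh(x)]=(1-2p_i)\,\mathbb E[F_i(x)h(x)]$. Therefore
$$\big|\mathbb E_{P_{i+1}}[yh(x)]-\mathbb E_{P_i}[yh(x)]\big|\le a_i+2p_i=3a_i.$$
Since $\Pr[y\ne h(x)]=(1-\mathbb E[yh(x)])/2$, summing gives, for all $i$ and $h\in\mathcal H$,
$$\Big|\Pr_{P_i}[y\ne h(x)]-\Pr_{P_0}[y\ne h(x)]\Big|\le\frac32\sum_ja_j\le\alpha.\tag{4}$$
The classifier used in generation $i$ has error $\Pr_{P_{i+1}}[y\ne c(x)]$. By (4) with $h=c$, this is at most $\alpha$. ∎

**Proof of Corollary 7.** On each block, also train a student $g\in\mathcal H$ using the proper learner, with excess error $\alpha$ and failure probability $e^{-L_i}$. Enlarge $m_i$ if needed. For each query, record a vote of the teachers and answer with a vote of the students.

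A teacher and its student form a single function on $\mathcal X\times\{1,2\}$. The proof of Theorem 3 thus applies with $r_i=2$.

The proof of (4) did not use realizability. Applying (4) to $g$ and to a competitor in $\mathcal H$ shows that every student has excess error at most $3\alpha$ under $P_0=P$. The flip adds at most $p_i\le\alpha$. By (2), all these guarantees hold together with probability at least $1-\beta$. ∎

## Appendix C. Proofs for Section 4

By Hoeffding's inequality, every score satisfies
$$\Pr\big[|z-F_i(x)|>\tau_i\big]\le2e^{-r_i\tau_i^2/8}\le e^{-L_i}.\tag{5}$$

Fix integers $N_i\ge1$. Call a training block for generation $i\ge1$ *sound* if the teachers of generation $i-1$ are averages of $N_{i-1}$ members of $\mathcal H$, and every kept record in the block has $yF_{i-1}(x)\ge\theta_{i-1}-\tau_{i-1}$. An initial block is sound if it is labeled by $c$.

**Lemma 12.** Suppose that, on a sound block for generation $i$, training returns an average $f$ of $N_i$ members of $\mathcal H$ with $yf(x)\ge\theta_i+2\tau_i$ on all kept records. Let $\gamma_0=1$ and $\gamma_i=\gamma$ for $i\ge1$, and set
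$$\nu_i=\frac{\alpha\tau_i}{8(i+1)^2},\qquad m_i=\left\lceil C\,\frac{dN_i\ln(2dN_i)\ln(1/\nu_i)+L_i}{\gamma_i\nu_i}\right\rceil.$$
Under (2), ID is $(\alpha,\beta)$-accurate and $\gamma$-robust.

**Proof.** Let $G_{-1}=\mathcal X$ and $G_i=\{x:c(x)F_i(x)\ge\theta_i+\tau_i\}$. For an average $f$ of $N_i$ hypotheses, define
$$A_f=\{x\in G_{i-1}:c(x)f(x)<\theta_i+2\tau_i\}.$$

**Claim.** With probability at least $1-e^{-L_i}$, the honest points of a given training block for generation $i$ meet every $A_f$ of mass greater than $\nu_i$.

**Proof.** The set $G_{i-1}$ is fixed before the block is drawn. By Sauer's lemma the sets $A_f$ induce at most $(v+1)^{dN_i}$ patterns on $v$ points, so their VC-dimension is $d'=O(dN_i\ln(2dN_i))$. The $\varepsilon$-net theorem (Blumer et al., 1989) states that $O((d'\ln(1/\nu)+\ln(1/b))/\nu)$ i.i.d. points meet all such sets of mass above $\nu$, with probability $1-b$. By a Chernoff bound, the block has at least $\gamma_im_i/2$ honest points, except with probability $e^{-L_i}/2$. Take $b=e^{-L_i}/2$.

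Assume that the claim's event holds for every block and that every score is within its tolerance. By (2) and (5), this fails with probability at most $\beta/10$.

**Claim.** $\mathcal D(G_{i-1}\setminus G_i)\le2\nu_i/\tau_i$ for all $i\ge0$.

**Proof.** By induction on $i$, all blocks are sound. Every point of $G_{i-1}$ in a training block for generation $i$ is kept with label $c(x)$. So for the resulting teacher $f$, the block contains no point of $A_f$, and hence $\mathcal D(A_f)\le\nu_i$.

Let $x\in G_{i-1}\setminus G_i$, and let $\phi$ be the fraction of teachers with $x\in A_f$. Then
$$\theta_i+\tau_i>c(x)F_i(x)\ge(1-\phi)(\theta_i+2\tau_i)-\phi\ge\theta_i+2\tau_i-2\phi.$$
Thus $\phi>\tau_i/2$, and Markov's inequality proves the claim.

Summing gives $\mathcal D(\mathcal X\setminus G_i)\le\alpha/2$ for every $i$. By (5), a fresh point from $\mathcal D$ receives a pseudo-label other than $c(x)$ with probability at most
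$$\alpha/2+e^{-L_i}\le\alpha.\tag{6}$$
This proves the lemma. ∎

**Proof of Theorem 8, robust bound.** Let
$$\tau_i=\frac1{20(i+1)^2},\qquad\theta_0=\frac34,\qquad\theta_{i+1}=\theta_i-4\tau_i,\qquad N_i=\lceil CL_i/\tau_i^2\rceil.$$
Then $\theta_i>0.4$ and $\theta_i+2\tau_i\le1$ for all $i$. On an initial block, ERM returns a hypothesis with margin $1$.

Consider a sound block for generation $i\ge1$. The function $F_{i-1}$ is a mixture of members of $\mathcal H$. So for any distribution $w$ on the kept records, the ERM hypothesis satisfies $\mathbb E_w[yh(x)]\ge\theta_{i-1}-\tau_{i-1}$.

We use the guarantee of multiplicative weights (Freund and Schapire, 1999). If each of $N$ rounds on at most $m$ records returns a hypothesis with weighted correlation at least $v$, then their average has margin at least $v-O(\sqrt{\ln(2m)/N})$ on every record. By (2) we have $\ln(2m_i)\le L_i$. Hence $N_i$ rounds give margin at least
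$$\theta_{i-1}-2\tau_{i-1}=\theta_i+2\tau_{i-1}\ge\theta_i+2\tau_i.$$

Lemma 12 and Theorem 3 now apply. Up to polynomial factors in $i+1$, we have $r_i=\tilde O(1)$ and $m_i=\tilde O(d/(\alpha\gamma_i))$. So (1) holds with $k=\tilde O(d/(\alpha\gamma\epsilon^2))$, and $n=km_0$ is as stated. ∎

**Proof of Theorem 8, first bound.** Use the same construction with $\gamma=1$, but replace (1) by
$$k_i\ge C\,r_i^2L_i(\alpha m_{i+1}+1)/\epsilon^2.\tag{7}$$
This allows $k=\tilde O(d/\epsilon^2)$, so $n=\tilde O(d^2/(\alpha\epsilon^2))$.

We add a shutdown rule. Let $B_i=2\alpha T_i+10L_i/\epsilon$. At the start of generation $i$ draw $Z\sim\mathrm{Lap}(2/\epsilon)$, and before each query draw $Z_t\sim\mathrm{Lap}(4/\epsilon)$. Let $U_t$ be the number of zero pseudo-labels so far in this generation. Once $U_t+Z_t\ge B_i+Z$, all remaining pseudo-labels of the generation are set to $0$ without voting.

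This is the AboveThreshold mechanism. If two count sequences differ by at most one at each step, the probability of each shutdown time, including no shutdown, changes by a factor of at most $e^\epsilon$ (Dwork and Roth, 2014, Theorem 3.23). Also, each noise variable exceeds $4L_i/\epsilon$ in absolute value with probability at most $e^{-L_i}$.

**Claim.** The modified predictor is $(\alpha,\beta)$-accurate.

**Proof.** Lemma 12 does not use (1), so it applies to the process without shutdown. Given an ensemble satisfying (6), generation $i$ produces at most $2\alpha T_i+L_i$ zeros, except with probability $e^{-L_i}$. If in addition its $T_i+1$ noise variables are at most $4L_i/\epsilon$ in absolute value, it does not shut down. By (2), the total failure probability is below $\beta$.

The *transcript* of a generation consists of its shutdown time and its pseudo-labels, excluding that of a challenge.

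**Claim.** Suppose no challenge is posed during generation $i$, and its two ensembles differ in one teacher. Then the two transcripts are $(\epsilon,4e^{-L_i})$-close.

**Proof.** Drop the index $i$. The Laplace variables have the same law in both worlds, so we may add them to the transcript without changing the likelihood ratio.

At a step before shutdown, let $P_t,P_t'$ be the two laws of the pseudo-label, and let $u=P_t/P_t'-1$. Each vote has likelihood ratio at most $1+4/k$ in either direction, so $|u|\le\Delta:=8r/k$. With $\lambda=2L/\epsilon$, condition (7) gives $(\lambda+1)\Delta\le1$.

Let $y^*$ be the sign of $F(x_t)$ in the first world, with ties broken arbitrarily. Since $\mathbb E_{P_t'}u=0$, we have $P_t'(y^*)|u(y^*)|\le\Delta(1-P_t'(y^*))$. Hence
$$\mathbb E_{P_t'}u^2\le2\Delta^2(1-P_t'(y^*))\le4\Delta^2(1-P_t(y^*))\le4\Delta^2\big(P_t(0)+e^{-L}\big).$$
The last step uses (5), since the pseudo-label $-y^*$ requires $|z-F(x_t)|\ge\theta>\tau$.

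Let $W=\sum_t(P_t(0)+e^{-L})$, summed over the steps before shutdown. Let $U$ be the number of zeros at these steps, and let $R$ be the likelihood ratio. In the first world we have three bounds.

1. By (3), $R^\lambda e^{-16\lambda^2\Delta^2W}$ is the final value of a nonnegative supermartingale starting at $1$. So $\ln R\le\epsilon/2+16\lambda\Delta^2W$, except with probability $e^{-L}$.
2. When the count first reaches $B+8L/\epsilon$, the next test causes shutdown unless $|Z|$ or the fresh $|Z_t|$ exceeds $4L/\epsilon$. So $U\le2B$, except with probability $2e^{-L}$.
3. A Bernoulli variable $\xi$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$, so $\mathbb E\exp(\frac12\sum_tP_t(0)-U)\le1$. Hence $\sum_tP_t(0)\le2U+2L$, except with probability $e^{-L}$.

Suppose all three hold. Since $Te^{-L}\le1$ by (2), we get $W\le4B+2L+1\le5B$. Substituting $B=4\alpha km_{i+1}+10L/\epsilon$ and using (7) gives $80\lambda\Delta^2B\le\epsilon/2$. Thus $\ln R\le\epsilon$. The other direction is symmetric, and the claim follows.

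Now suppose the challenge is a query in generation $i-1$, and condition on everything before that generation. The probability of its transcript is a product of two factors. The first is the product of the probabilities of the visible pseudo-labels, which is the same in both worlds. The second is the probability of the shutdown time, averaged over the hidden pseudo-label. That label changes each count by at most one, so the second factor changes by at most $e^\epsilon$.

Given this transcript, the ensembles of generation $i$ can be coupled to differ in one teacher, and the last claim applies. Everything later is post-processing. A challenge in the initial sample needs only the last claim. We obtain summable privacy with parameter $2\epsilon$ and $\delta(t)=4e^{-L_i}$, and (2) bounds the sum by $\delta$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

**Proof of Theorem 9.** Take $N_i=1$, $\tau_i=1/(2\kappa)$ and $\theta_i=1-1/\kappa$. Initial blocks are realizable. In a later sound block, every kept record has $yF_{i-1}(x)\ge1-3/(2\kappa)$. So at most a $3/(4\kappa)$ fraction of the previous teachers disagree with it.

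By a union bound, any $\kappa$ kept records all agree with some previous teacher, which belongs to $\mathcal H$. By the definition of the dual Helly number, the kept records of the block are realizable. The consistent hypothesis has margin $1=\theta_i+2\tau_i$ on them, so Lemma 12 and Theorem 3 apply.

Up to polynomial factors in $i+1$, we have $r_i=\tilde O(\kappa^2)$ and $m_i=\tilde O(d\kappa/(\alpha\gamma_i))$. Hence $k=\tilde O(d\kappa^3/(\alpha\gamma\epsilon^2))$, and $n=km_0$ is as stated. ∎

## Appendix D. Proofs for Section 5

**Proof of Theorem 10.** Let $m(a)$ be a polynomial sample size with which the learner reaches error $a$ with probability $0.95$. Fix a constant $J\ge1$ with $2^{-J}\le\eta/2$. We use generations $0,\dots,J$, with parameters defined backwards by
$$a_J=\frac\alpha{11},\qquad m_i=m(a_i),\qquad a_{i-1}=\min\Big\{a_i,\frac1{220\,m_i}\Big\}.$$
Since $J$ is constant, both $1/a_0$ and $\bar m=\max_im_i$ are polynomial in $s$ and $1/\alpha$. The pseudo-label is the majority of $r$ votes with flip rate $1/4$, where $r$ is the least odd integer above $50\ln(1/a_0)$. Set
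$$L=\Big\lceil\ln\frac{J+1}{\beta\delta}\Big\rceil,\qquad\Gamma=\frac{2500\,r\bar mL^2}{\epsilon^2},\qquad K_J=\Big\lceil\frac{50L}\delta\Big\rceil,\qquad K_i=\big\lceil\sqrt{\Gamma K_{i+1}}\,\big\rceil.$$
Generation $i<J$ has $k_i=K_i$ teachers and collects $K_{i+1}$ blocks. Generation $J$ is trained on only $k_J=50L$ of its $K_J$ blocks, chosen uniformly and secretly. It answers all remaining queries and stores nothing.

**Claim.** The predictor is $(\epsilon,\delta)$-private.

**Proof.** Generation $i<J$ draws at most $r\bar mK_{i+1}$ votes. The choice of $\Gamma$ gives both conditions of Lemma 11. The proof of Theorem 3 therefore covers every challenge whose record trains such a generation. A challenge during generation $J-1$ lies in a chosen block with probability at most $\delta$, and otherwise has no effect. A later challenge has no effect at all. These bounds hold conditionally on the view at the time of the challenge, so we may average over that view.

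**Claim.** With probability at least $1-\beta$, the classifier of each generation $i$ has error at most $11a_i\le\alpha$.

**Proof.** Initial blocks are correctly labeled. For $i\ge1$, assume the bound for generation $i-1$. Then a block contains a wrong label with probability at most $11a_{i-1}m_i\le0.05$. Comparing with a run of the learner on the same points with correct labels, each teacher independently has error at most $a_i$ with probability at least $0.9$.

Since $k_i\ge50L$, Hoeffding's inequality shows that at least $0.8k_i$ teachers are this accurate, except with probability $e^{-L}$. The points on which more than $0.1k_i$ of these teachers err have mass at most $10a_i$. At every other point $c(x)F_i(x)\ge0.4$, so the majority of the votes errs with probability at most $e^{-r/50}\le a_i$. A union bound over the $J+1$ generations proves the claim.

Finally, $K_i/(4\Gamma)\le\sqrt{K_{i+1}/(4\Gamma)}$, and so
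$$n=K_0m_0\le4\Gamma\bar m\,K_J^{2^{-J}}.$$
Absorbing the powers of $\log(1/\delta)$ into $\delta^{-\eta/2}$ gives $n\le Q\delta^{-\eta}$. Each query costs $r$ evaluations and at most one run of the learner, so the predictor is efficient. ∎
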